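\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Countably many exceptions to shape differentiability for PDEs with a monotone Lipschitz nonlinearity and a nonnegative source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the solution of the Dirichlet problem $-\Delta y+\beta(y)=f$ can fail to be differentiable with respect to a $C^2$ domain in $\R^n$. Here $\beta$ is nondecreasing and locally Lipschitz, $\beta(0)=0$, and $f\in L^p$, $p>n$. Betz proved directional differentiability in the plane for directionally differentiable $\beta$. Without these two restrictions, we show that for $f\ge0$ the state is Fr\'echet differentiable at all but countably many shapes. For $f$ of arbitrary sign, it is differentiable along every differentiable curve of shape functions outside a countable set of parameters. The first result is exact: if the points of non-differentiability of $\beta$ are dense in $(0,\infty)$, then every countable family of shapes is the exceptional set for some bounded $f\ge0$. The Lipschitz condition is sharp as well. For every weaker modulus of continuity we construct an increasing, everywhere differentiable $\beta$ and a smooth positive $f$ for which a directional shape derivative fails to exist at uncountably many balls.
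\end{abstract}

\section{Introduction}

Let $D\subset\R^n$, $n\ge2$, be a bounded Lipschitz hold-all domain. We consider design problems in which a functional $\mathcal J(\Omega,y_\Omega)$ is minimized over subdomains $\Omega$ of $D$, and the state $y_\Omega$ solves
\begin{equation}\label{eq:state}
-\Delta y+\beta(y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
The source $f$ belongs to $L^p(D)$, $n<p<\infty$. The function $\beta$ is nondecreasing and locally Lipschitz, and we normalize $\beta(0)=0$. Optimality conditions and descent methods for such problems rest on the derivative of $y_\Omega$ with respect to $\Omega$, see \cite{hp,sz}.

In the functional variational approach \cite{mnt,tiba}, a shape is written as $\Omega_g:=\{x\in D:g(x)<0\}$ and the function $g$ is varied. We use the set of shape functions
\[
\cF:=\{g\in C^2(\bar D):\ |g|+|\nabla g|>0\text{ in }\bar D,\ g>0\text{ on }\partial D,\ \Omega_g\text{ is non-empty and connected}\}.
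\]
It generates the family $\cO$ of all $C^2$ domains $\Omega\subset\subset D$. Let $\cS(g)$ be the state on $\Omega_g$, extended by zero. Betz \cite[Thms.~3.18 and 3.20]{betz} proved that the limit
\begin{equation}\label{eq:limit}
\lim_{\lambda\searrow0}\frac{\cS(g+\lambda h)-\cS(g)}{\lambda}
\end{equation}
exists in $L^r(D)$, $r<\infty$, and in $H^2_{\rm loc}(\Omega_g)$. The hypotheses there are that $n=2$, that $\beta$ is directionally differentiable at every point, and that $h$ is a shape function whose zero set meets every component of $\partial\Omega_g$. The limit may be nonlinear in $h$, and the resulting optimality conditions are inequalities in primal form.

The \emph{aim of this paper} is to find out how far this theorem can be improved, both in its conclusion and in its hypotheses on $\beta$.

Our first main result, Theorem~\ref{thm:count}, says that the non-smoothness of $\beta$ is visible at very few shapes. If $f\ge0$, then $\cS$ is \emph{Fr\'echet differentiable at all but countably many shapes} in $\cO$. This holds in every dimension, and $\beta$ need not be directionally differentiable. For sign-changing $f$ the statement is false as it stands (Remark~\ref{rem:sign}). In that case we prove it among the shapes on whose boundary $\partial_\nu y_\Omega$ has no zero. We also prove that $\cS$ is differentiable along every differentiable curve in $\cF$ outside a countable set of parameters. The reason is unique continuation. Differentiability can fail only if the state takes non-smooth values of $\beta$ on a set of positive measure, and different solutions of the same equation must do so on essentially disjoint sets, up to a multiplicity of two.

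The second main result, Theorem~\ref{thm:prescribe}, is a matching construction. Fix any $\beta$ whose points of non-differentiability are dense in $(0,\infty)$. It may be convex, and so belong to the class of \cite{betz}. Then \emph{every countable family of shapes is exactly the exceptional set} for some measurable $f$ with $0\le f\le2$. For such $\beta$ the exceptional sets of nonnegative sources are therefore completely characterized, and they can be dense. The difficulty is that one source has to flatten infinitely many states on overlapping domains, and no other state. A single kink of $\beta$ already allows infinitely many exceptional shapes (Proposition~\ref{prop:kink}), but we do not determine which families occur in that case.

The third main result, Theorem~\ref{thm:modulus}, shows that \emph{Lipschitz continuity cannot be replaced by any weaker modulus of continuity}, even if $\beta$ is differentiable everywhere and $f$ is smooth and positive. The limit \eqref{eq:limit} can then fail to exist at a Cantor set of balls, in directions that are admissible in \cite{betz}.

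We close the introduction with a comparison to earlier work. For $\beta\in W^{2,\infty}$, Fr\'echet differentiability with respect to the domain is proved in \cite{dg}. For Lipschitz $\beta$ and $f\in H^1$, G\'omez-Castro \cite[Thm.~2.1]{gc} states that the two-sided derivative exists at every $C^2$ domain. The proof uses the a.e.\ convergence of the difference quotients of $\beta$ to $\beta'(y)$. Remark~\ref{rem:sign} shows that the statement needs an additional hypothesis, and Theorem~\ref{thm:count} shows how rarely that hypothesis is violated. For distributed controls and $\beta=\max(0,\cdot)$, Christof, Clason, Meyer and Walther \cite[Cor.~2.3]{ccmw} showed that the solution map is G\^ateaux differentiable exactly when $\{y=0\}$ is a null set. Propositions~\ref{prop:frechet} and \ref{prop:converse} are counterparts of their criterion. In their setting, however, every $y\in C_c^\infty$ is the state of an exceptional control. Abstract theorems of Rademacher type, such as \cite[Thm.~1.2]{mignot}, give a dense set of points of differentiability and do not even exclude exceptional hypersurfaces. Our treatment of the difference quotients follows \cite{betz} in controlling them by their boundary values, without material derivatives. We are not aware of earlier versions of the countability theorem or of the constructions.

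\subsection*{Outline of the paper}
Section~\ref{sec:pre} collects known tools. In Section~\ref{sec:dir} we analyse the difference quotients and prove the countability theorem. Section~\ref{sec:prescribe} contains the construction of sources with prescribed exceptional shapes, and Section~\ref{sec:radial} the radial examples. Section~\ref{sec:opt} records the consequence for locally optimal shapes.

\subsection*{Notation}
We write $\mu$ for Lebesgue measure, $B_r$ for the open ball of radius $r$ about $0$, $\nu$ for the outer unit normal and $\|\cdot\|_\infty$ for the supremum norm. Countable sets may be finite or empty. For $\Omega\in\cO$, $H_\Omega v$ is the harmonic function with the boundary values of $v$, and $G_\Omega F$ is the solution of $-\Delta u=F$ with zero boundary values.

\section{Preliminaries}\label{sec:pre}

We begin with the geometry of small variations.

\begin{lemma}\label{lem:geo}
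Let $g\in\cF$ and $g_k\to g$ in $C^2(\bar D)$. Put $\Omega=\Omega_g$ and $\Omega_k=\Omega_{g_k}$. For large $k$, the set $\Omega_k$ coincides with $\Omega$ outside a fixed collar $\{x+s\nu(x):x\in\partial\Omega,\ |s|<\delta\}$. Inside the collar it is given by $s<s_k(x)$, where $s_k$ is continuous and $|s_k|\le C\|g_k-g\|_\infty$. Moreover, $g_k\in\cF$, the set $\Omega\cap\Omega_k$ is connected, and the $\Omega_k$ are of class $C^2$ uniformly in $k$. In particular, $\cF$ is open.
\end{lemma}

\begin{proof}
For small $\delta$ and large $k$ we have $\partial_s\,g_k(x+s\nu(x))\ge c>0$ in the collar, and $|g|\ge c$ outside it. The implicit function theorem gives $s_k$, and also local charts for $\partial\Omega_k$ with uniformly bounded $C^2$ norms. Stretching along the normals shows that $\Omega_k$ and $\Omega\cap\Omega_k$ are homeomorphic to $\Omega$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
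Let $\Omega\in\cO$ and $F\in L^p(\Omega)$. Suppose that $v\in C(\bar\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ satisfies $-\Delta v+b=F$ with $bv\ge0$ a.e. Then
\[
|v|\le H_\Omega|v|+G_\Omega|F|\le H_\Omega|v|+c_D\|F\|_{L^p(\Omega)},
\]
where $c_D$ depends only on $D$ and $p$.
\end{lemma}

\begin{proof}
The functions $\pm v-H_\Omega|v|-G_\Omega|F|$ are nonpositive on $\partial\Omega$ and subharmonic where they are positive. Hence they are nonpositive. For the second inequality, compare $G_\Omega$ with the Green operator of a ball containing $D$.
\end{proof}

The next two results are classical.

\begin{lemma}[{\cite{sv}, \cite[Thm.~6.19]{ll}}]\label{lem:level}
Let $U\subset\R^n$ be open, $u\in W^{1,1}_{\rm loc}(U)$, and let $N\subset\R$ be a Borel null set. Then $\nabla u=0$ a.e.\ on $\{u\in N\}$.
\end{lemma}

\begin{proposition}[Unique continuation, \cite{ar,fg}]\label{prop:ucp}
Let $U\subset\R^n$ be open and connected, and let $v\in H^2_{\rm loc}(U)$ satisfy $\Delta v=av$ with $a\in L^\infty_{\rm loc}(U)$. If $v$ vanishes on a set of positive measure, then $v=0$ in $U$.
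\end{proposition}

\section{The Dirichlet problem}\label{sec:dir}

The following assumption is in force throughout, except in Theorem~\ref{thm:modulus}.

\begin{assumption}[The data]\label{ass}
The function $\beta:\R\to\R$ is nondecreasing and locally Lipschitz with $\beta(0)=0$, and $f\in L^p(D)$ with $n<p<\infty$.
\end{assumption}

We denote by $\cN$ the Borel null set of points at which $\beta$ is not differentiable.

For $\Omega\in\cO$, problem \eqref{eq:state} has a unique solution $y_\Omega\in W^{2,p}(\Omega)\cap H^1_0(\Omega)\subset C^{1,\alpha}(\bar\Omega)$, $\alpha=1-n/p$. By Lemma~\ref{lem:max}, $\|y_\Omega\|_\infty\le c_D\|f\|_{L^p}$, and the state $\tilde y_\Omega$ for other data $(\tilde\beta,\tilde f)$ satisfies
\begin{equation}\label{eq:stab}
\|\tilde y_\Omega-y_\Omega\|_\infty\le C\big(\|\tilde\beta-\beta\|_\infty+\|\tilde f-f\|_{L^p(D)}\big),\qquad C=C(D,p).
\end{equation}
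These facts hold for all continuous nondecreasing nonlinearities that vanish at $0$. If $f\ge0$, the states are nonnegative and increase with the domain. Under Assumption~\ref{ass}, the strong maximum principle and Hopf's lemma give in addition
\begin{equation}\label{eq:hopf}
f\ge0,\ y_\Omega\not\equiv0\quad\Longrightarrow\quad y_\Omega>0\text{ in }\Omega,\quad\partial_\nu y_\Omega<0\text{ on }\partial\Omega .
\end{equation}
Finally, let $u\in W^{2,p}_{\rm loc}$ solve $-\Delta u+\beta(u)=f$ in an open set. Applying Lemma~\ref{lem:level} to $u$, and then to its first derivatives with $N=\{0\}$, gives $\Delta u=0$ a.e.\ on $\{u\in\cN\}$. Thus
\begin{equation}\label{eq:flat}
\beta(u)=f\quad\text{a.e.\ on }\{u\in\cN\}.
\end{equation}

\begin{definition}\label{def:exc}
A shape $\Omega\in\cO$ is \emph{regular} if, at every $g\in\cF$ with $\Omega_g=\Omega$, the map $\cS$ is Fr\'echet differentiable from $C^2(\bar D)$ to $L^r(D)$ for all $r<\infty$ and to $W^{2,p}(\omega)$ for all open $\omega\subset\subset\Omega$. Otherwise it is \emph{exceptional}. The set of exceptional shapes is denoted by $\cE(\beta,f)$. We say that $\Omega$ \emph{charges} $\cN$ if $\mu\{x\in\Omega:y_\Omega(x)\in\cN\}>0$.
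\end{definition}

\subsection{Analysis of the difference quotients}

In this subsection $g\in\cF$ is fixed, $\Omega=\Omega_g$ and $y=\cS(g)$.

\begin{proposition}\label{prop:quot}
Let $0\ne\lambda_k\to0$, and let $h_k$ be bounded in $C^2(\bar D)$ and converge uniformly to $h$. Then the quotients $q_k:=(\cS(g+\lambda_kh_k)-y)/\lambda_k$ are bounded in $L^\infty(D)$. A subsequence converges, locally uniformly in $\Omega$ and in $L^r(D)$ for all $r<\infty$, to a function $q\in C(\bar\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$, extended by zero. Along this subsequence,
\begin{equation}\label{eq:weak}
\frac{\beta(y+\lambda_kq)-\beta(y)}{\lambda_k}\overset{*}{\rightharpoonup}\Delta q\ \text{ in }L^\infty(\Omega),\qquad\text{and}\qquad q=\frac{\partial_\nu y}{|\nabla g|}\,h\ \text{ on }\partial\Omega .
\end{equation}
In particular, $\Delta q=aq$ for some $0\le a\in L^\infty(\Omega)$.
\end{proposition}

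\begin{proof}
We use Lemma~\ref{lem:geo} with $g_k=g+\lambda_kh_k$, so that $|s_k|\le C|\lambda_k|$. Since the $\Omega_k$ are uniformly $C^2$, their states have extensions $Y_k$ that are bounded in $W^{2,p}(\R^n)$, hence in $C^{1,\alpha}$; see \cite[Thms.~9.13 and 7.25]{gt}. In $\Omega$, the difference $v_k:=Y_k-y$ satisfies
\[
-\Delta v_k+\beta(Y_k)-\beta(y)=F_k:=-\Delta Y_k+\beta(Y_k)-f .
\]
The $F_k$ are bounded in $L^p(\Omega)$ and vanish outside the strip $\Sigma_k:=\{x\in\Omega:\dist(x,\partial\Omega)\le C|\lambda_k|\}$. Therefore $F_k\to0$ in $L^{p_1}(\Omega)$ for $n<p_1<p$, and $G_\Omega|F_k|\to0$ in $C^1(\bar\Omega)$. This function vanishes on $\partial\Omega$, so it is $o(\lambda_k)$ on $\Sigma_k$. It is harmonic in $\Omega\setminus\Sigma_k$, and hence
\begin{equation}\label{eq:strip}
\|G_\Omega|F_k|\|_\infty=o(\lambda_k).
\end{equation}

For $x\in\partial\Omega$, both $Y_k$ and $g_k$ vanish at $x+s_k(x)\nu(x)$. Taylor expansion gives
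\begin{equation}\label{eq:taylor}
v_k=-s_k\,\partial_\nu Y_k+O(|\lambda_k|^{1+\alpha}),\qquad s_k|\nabla g|+\lambda_kh_k=O(\lambda_k^2)\qquad\text{on }\partial\Omega .
\end{equation}
Lemma~\ref{lem:max} now yields $v_k=O(\lambda_k)$ in $\bar\Omega$. By the $C^{1,\alpha}$ bound, $Y_k\to y$ in $C^1(\bar\Omega)$. So \eqref{eq:taylor} shows that $v_k/\lambda_k\to h\,\partial_\nu y/|\nabla g|$ uniformly on $\partial\Omega$.

The functions $b_k:=(\beta(Y_k)-\beta(y))/\lambda_k$ are bounded in $L^\infty(\Omega)$, and we pass to a weak-$*$ convergent subsequence. In
\[
v_k/\lambda_k=H_\Omega(v_k/\lambda_k)+G_\Omega F_k/\lambda_k-G_\Omega b_k,
\]
each term on the right converges uniformly, by \eqref{eq:strip} and the compactness of $G_\Omega$. Call the limit $q$. By Lipschitz continuity, $b_k$ differs from the quotient in \eqref{eq:weak} by a term that tends to zero uniformly. This proves \eqref{eq:weak}. That quotient has the form $a_kq$ with $0\le a_k\le C$, which gives $\Delta q=aq$.

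Finally, $q_k=v_k/\lambda_k$ in $\Omega\cap\Omega_k$ and $q_k=0$ outside $\Omega\cup\Omega_k$. The remaining set lies within distance $C|\lambda_k|$ of both boundaries. Thus $q_k$ is bounded there, and the measure of this set tends to zero.
\end{proof}

\begin{proposition}\label{prop:frechet}
If $\Omega$ does not charge $\cN$, then it is regular, and $q=\cS'(g)h$ is the solution of
\begin{equation}\label{eq:lin}
-\Delta q+\beta'(y)q=0\ \text{ in }\Omega,\qquad q=\frac{\partial_\nu y}{|\nabla g|}\,h\ \text{ on }\partial\Omega .
\end{equation}
If $\partial_\nu y\equiv0$ on $\partial\Omega$, then $\Omega$ is regular and $\cS'(g)=0$.
\end{proposition}

\begin{proof}
In the first case $\beta'(y)$ is defined a.e., bounded and nonnegative. So \eqref{eq:lin} defines a bounded linear map $h\mapsto q[h]$ from $C(\bar D)$ to $C(\bar\Omega)\cap W^{2,p}(\omega)$. Let $\lambda_k\searrow0$ and $\|h_k\|_{C^2}=1$. After passing to a subsequence, $h_k\to h$ uniformly and Proposition~\ref{prop:quot} applies. By dominated convergence, the quotient in \eqref{eq:weak}, and with it $b_k$, tends to $\beta'(y)q$ in $L^p(\Omega)$. Hence $q=q[h]$. Since $\Delta q_k=b_k$ in $\Omega\cap\Omega_k$, interior estimates give $q_k\to q$ in $W^{2,p}(\omega)$ too. Therefore $q_k-q[h_k]\to0$ in both norms. As the original sequence was arbitrary, this is Fr\'echet differentiability.

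In the second case every limit $q$ solves $\Delta q=aq$ with zero boundary values. So $q=0$ and $b_k\to0$ uniformly, and we conclude in the same way.
\end{proof}

We will use the following converse to recognize exceptional shapes.

\begin{proposition}\label{prop:converse}
Suppose that $y$ equals a constant $t\in\cN$ on a set $A\subset\Omega$ of positive measure. Let $h\in C^2(\bar D)$ satisfy $h\,\partial_\nu y\not\equiv0$ on $\partial\Omega$. Then $\lambda\mapsto\cS(g+\lambda h)\in L^1(D)$ is not differentiable at $0$. If $\beta$ has neither one-sided derivative at $t$, then even the limit \eqref{eq:limit} does not exist in $L^1(D)$.
\end{proposition}

\begin{proof}
Assume that the derivative $q$ exists. By Proposition~\ref{prop:quot}, $\Delta q=aq$ and $q\not\equiv0$. So $q\ne0$ a.e.\ in $\Omega$ by Proposition~\ref{prop:ucp}. Choose $s_0\ne0$ in the essential range of $q|_A$, and put $\beta_\lambda(s):=(\beta(t+\lambda s)-\beta(t))/\lambda$.

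By the Arzel\`a--Ascoli theorem, every sequence $\lambda_k\to0$ has a subsequence along which $\beta_{\lambda_k}$ converges locally uniformly. By \eqref{eq:weak}, every limit $\beta_*$ satisfies $\beta_*(q)=\Delta q$ a.e.\ on $A$. All these limits are continuous, so they agree at $s_0$. Hence $\lim_{\lambda\to0}\beta_\lambda(s_0)$ exists, which contradicts $t\in\cN$. If only \eqref{eq:limit} exists, the same argument with $\lambda_k\searrow0$ produces a one-sided derivative of $\beta$ at $t$.
\end{proof}

\subsection{Countability of the exceptional shapes}

The key observation involves no boundary condition.

\begin{lemma}\label{lem:pack}
Let $U\subset D$ be open and connected. Then
\[
\sum_u\mu\{x\in U:u(x)\in\cN\}\le2\mu(U),
\]
where the sum runs over all solutions $u\in W^{2,p}_{\rm loc}(U)$ of $-\Delta u+\beta(u)=f$. In particular, only countably many terms are positive.
\end{lemma}

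\begin{proof}
Each non-empty fibre of $\beta$ is a point or a closed interval, and $\cN$ does not meet the interior of such an interval. Let $\cN^+$ be the countable set of those points of $\cN$ that are right endpoints of non-degenerate fibres, and let $\cN^-:=\cN\setminus\cN^+$. Then $\beta$ is injective on $\cN^+$ and on $\cN^-$.

Let $u\ne\tilde u$ be two solutions. By \eqref{eq:flat}, $\beta(u)=f=\beta(\tilde u)$, and hence $u=\tilde u$, a.e.\ on $\{u\in\cN^+\}\cap\{\tilde u\in\cN^+\}$. Since $\beta$ is locally Lipschitz, Proposition~\ref{prop:ucp} applies to $u-\tilde u$, and this intersection is a null set. So the sets $\{u\in\cN^+\}$ are pairwise essentially disjoint. The same holds for the sets $\{u\in\cN^-\}$.
\end{proof}

\begin{lemma}\label{lem:class}
The set $\{g\in\cF:\Omega_g\text{ charges }\cN\}$ is a countable union of classes $\mathcal C$ with the following property. If $g_k,g\in\mathcal C$ and $g_k\to g$ in $C^2(\bar D)$, then $\cS(g_k)=\cS(g)$ in $\Omega_{g_k}\cap\Omega_g$ for large $k$.
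\end{lemma}

\begin{proof}
Take a ball $U\subset D$ with rational centre and radius, and a solution $u$ in $U$ with $\mu\{u\in\cN\}>0$. By Lemma~\ref{lem:pack} there are countably many such pairs. To each pair we associate the class
\[
\mathcal C:=\{g\in\cF:U\subset\Omega_g,\ \cS(g)|_U=u\}.
\]
The union of these classes is the set in question. For large $k$, the set $\Omega_{g_k}\cap\Omega_g$ is connected by Lemma~\ref{lem:geo}. It contains $U$, where the two states agree, so Proposition~\ref{prop:ucp} gives the assertion.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:count}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] Among the shapes $\Omega$ for which $\partial_\nu y_\Omega$ has no zero on $\partial\Omega$, only countably many charge $\cN$. All the others are regular.
\item[(ii)] If $f\ge0$, then $\cE(\beta,f)$ is countable.
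\item[(iii)] Let $I$ be an open interval and let $\gamma:I\to\cF\subset C^2(\bar D)$ be differentiable. Then, outside a countable subset of $I$, the map $\cS\circ\gamma:I\to L^r(D)$ is differentiable for all $r<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g_k\to g$ within one class $\mathcal C$. Write $y_k=\cS(g_k)$ and $y=\cS(g)$, and use the notation of Lemma~\ref{lem:geo}. For large $k$ we have $y_k=y$ in $\Omega\cap\Omega_k$. Let $x\in\partial\Omega$ and $x_k:=x+s_k(x)\nu(x)$. If $s_k(x)<0$, then $y(x_k)=y(x)=0$. If $s_k(x)>0$, then $y_k(x_k)=y_k(x)=0$ and $\partial_\nu y_k(x)=\partial_\nu y(x)$. In both cases, Rolle's theorem and the uniform $C^{1,\alpha}$ bound give
\[
|\partial_\nu y(x)|\le C|s_k(x)|^\alpha .
\]
If $\partial_\nu y$ has no zero, it follows that $s_k\equiv0$ for large $k$. So $g\mapsto\Omega_g$ is locally constant on the set of those $g\in\mathcal C$ whose state has a nowhere vanishing normal derivative. This set is a separable metric space, and hence it generates only countably many shapes. Lemma~\ref{lem:class} and Proposition~\ref{prop:frechet} complete the proof of (i).

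(ii) By \eqref{eq:hopf}, either $\partial_\nu y_\Omega$ has no zero or $y_\Omega\equiv0$. In the second case $\Omega$ is regular by Proposition~\ref{prop:frechet}. So (ii) follows from (i).

(iii) By Proposition~\ref{prop:frechet}, we need only consider parameters $\tau\in\gamma^{-1}(\mathcal C)$ for some class $\mathcal C$. The isolated points of $\gamma^{-1}(\mathcal C)$ form a countable set. If $\tau$ is not isolated, take $0\neq\lambda_k\to0$ with $\gamma(\tau+\lambda_k)\in\mathcal C$. Apply Proposition~\ref{prop:quot} with $g=\gamma(\tau)$, $h_k=(\gamma(\tau+\lambda_k)-g)/\lambda_k$ and $h=\gamma'(\tau)$. Lemma~\ref{lem:class} gives $q=0$, and so $h\,\partial_\nu y\equiv0$ by \eqref{eq:weak}. For an arbitrary sequence $\lambda_k\to0$, every limit $q$ then has zero boundary values and solves $\Delta q=aq$ with $a\ge0$. Hence it vanishes, and $(\cS\circ\gamma)'(\tau)=0$.
\end{proof}

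\begin{remark}\label{rem:sign}
The sign condition in (ii) cannot simply be dropped. Let $D=B_2$ and $\beta=\max(0,\cdot)$. Let $Y\in C_c^\infty(D)$ vanish on $B_{1/2}$ and on $\partial B_1$, with $\partial_\nu Y\ne0$ on $\partial B_1$, and put $f=-\Delta Y+\beta(Y)$. Then $Y$ is the state on $B_1$ and on every annulus $B_1\setminus\bar B_\rho$, $0<\rho<1/2$. By Proposition~\ref{prop:converse}, all these shapes are exceptional. The choice $h=-1$ shows that the state has no two-sided derivative under dilations of $B_1$, although $f\in H^1(\R^n)$. This is why \cite[Thm.~2.1]{gc} needs a further hypothesis, for instance that the domain does not charge $\cN$.
\end{remark}

\section{Sources with a prescribed family of exceptional shapes}\label{sec:prescribe}

In this section $\mathcal M\subset\cN\cap(0,\infty)$ is a set that is dense in $(0,\infty)$. In particular, $\beta$ is strictly increasing on $[0,\infty)$. We fix a sequence $\Omega_1,\Omega_2,\dots$ in $\cO$, with repetitions allowed, and write $y_j[f]$ for the state on $\Omega_j$ with source $f$.

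For $0\le f\le2$, all states take values in a fixed interval $[0,M_0]$. After changing $\beta$ outside $[-1,M_0+1]$, we may assume that it has a global Lipschitz constant $L$. Choose $\kappa>0$ with
\begin{equation}\label{eq:kappa}
c_DL\kappa^{1/p}\le\tfrac14 .
\end{equation}
Let $\mathcal A$ be the set of Lipschitz functions $f:\R^n\to\R$ with $0<f<2$ on $\bar D$.

The next lemma flattens one more state while keeping the earlier ones flat. It also makes the source oscillate elsewhere, which will rule out unwanted exceptional shapes.

\begin{lemma}\label{lem:step}
Let $m\ge1$ and $f\in\mathcal A$. For $j<m$, let $V_j\subset\Omega_j$ be pairwise disjoint open sets on which $y_j[f]$ equals a constant $t_j$, and assume $\sum_{j<m}\mu(V_j)<\kappa$. Then for every $\eps>0$ there are $\tilde f\in\mathcal A$, $t_m\in\mathcal M$, $\delta>0$ and pairwise disjoint open sets $\tilde V_j\subset\Omega_j$, $j\le m$, such that:
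\begin{enumerate}
\item[(a)] $\|\tilde f-f\|_{L^p(D)}<\eps$, and $y_j[\tilde f]=t_j$ on $\tilde V_j$ for $j\le m$;
\item[(b)] $\tilde V_j\subset V_j$ for $j<m$, $\ \sum_{j<m}\mu(V_j\setminus\tilde V_j)<\eps$, and $0<\mu(\tilde V_m)<\eps$;
\item[(c)] every $m$-Lipschitz function $\phi:\R^n\to\R$ satisfies
\[
\mu\Big(\{x\in D:|\tilde f-\phi|\le\delta\}\setminus\bigcup_{j<m}V_j\Big)<\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) \emph{Cut-off functions.} The state $u:=y_m[f]$ is positive in $\Omega_m$. It is of class $C^2$ there, because $f-\beta(u)$ is locally Lipschitz. We place the origin at a maximum point of $u$. Then
\begin{equation}\label{eq:maxpt}
0<\beta(u(0))\le f(0)<2,\qquad|\nabla u(x)|\le C_u|x|,\quad|u(x)-u(0)|\le C_u|x|^2\quad\text{near }0 .
\end{equation}
For $j<m$, choose $\eta_j\in C_c^\infty(V_j;[0,1])$ whose support $K_j$ avoids the closed null set $\{0\}\cup\partial\Omega_1\cup\dots\cup\partial\Omega_m$. We can arrange that $\eta_j=1$ on open sets $\tilde V_j$ with $\sum_{j<m}\mu(V_j\setminus\tilde V_j)<\eps$. Put $K:=\bigcup_{j<m}K_j$.

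Fix $\theta>0$ with $2C_u\theta<\min\{\beta(u(0)),\,2-f(0)\}$. Fix $\chi\in C_c^\infty(B_1;[0,1])$, equal to $1$ near $0$, with
\begin{equation}\label{eq:log}
|x||\nabla\chi|+|x|^2|\Delta\chi|\le\theta .
\end{equation}
The usual logarithmic cut-off, a slowly varying function of $\log|x|$, has this property.

The only remaining parameter is a small $r>0$, and all Landau symbols refer to $r\to0$. Put $\eta_m(x):=\chi(x/r)$ and $K_m:=\bar B_r\subset\Omega_m\setminus K$. Let $\tilde V_m$ be a ball on which $\eta_m=1$. Then (b) holds for small $r$. Choose $t_m\in\mathcal M$ with $|t_m-u(0)|\le r^3$, and define the sawtooth function
\[
e(x):=r^3\dist(r^{-4}x_1,\mathbb Z).
\]

(ii) \emph{A fixed point problem.} Let $X$ be the Banach space of continuous functions on $\R^n$ that vanish outside $K\cup K_m$. For $w\in X$ and $j\le m$, let $z_j(w)\in C(\bar\Omega_j)\cap W^{2,p}_{\rm loc}(\Omega_j)$ solve
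\begin{equation}\label{eq:z}
-\Delta z+\beta(z+w)=f+e\ \text{ in }\Omega_j,\qquad z=-w\ \text{ on }\partial\Omega_j .
\end{equation}
This is uniquely solvable, since it is a monotone problem with zero boundary values for $z+H_{\Omega_j}w$. Define $T:X\to X$ by
\[
Tw:=\sum_{j\le m}\eta_j\,(t_j-z_j(w)).
\]
By Lemma~\ref{lem:max},
\[
|z_j(w)-z_j(w')|\le H_{\Omega_j}|w-w'|+c_DL\|w-w'\|_{L^p}\quad\text{in }\Omega_j .
\]
Elements of $X$ vanish on $\partial\Omega_m$, and on $\partial\Omega_j\setminus\bar B_r$ for $j<m$. For $j<m$, the Poisson kernel of $\Omega_j$ is bounded on $K_j\times\partial\Omega_j$, and the surface measure of $\partial\Omega_j\cap\bar B_r$ tends to zero. Together with \eqref{eq:kappa}, this gives numbers $\tau_r\to0$ such that
\begin{equation}\label{eq:contr}
|z_j(w)-z_j(w')|\le\tfrac14\|w-w'\|_{C(K)}+\tau_r\|w-w'\|_{C(K_m)}\quad\text{on }K_j,\ j\le m .
\end{equation}
The $K_j$ are disjoint, so $T$ is a contraction for small $r$. Let $w$ be its fixed point, and put $z_j:=z_j(w)$ and $d_j:=z_j-y_j[f]$.

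(iii) \emph{Estimates.} By \eqref{eq:stab}, $z_j(0)-y_j[f]=O(r^3)$. So \eqref{eq:contr} gives
\[
|d_j|\le\tfrac14\|w\|_{C(K)}+\tau_r\|w\|_{C(K_m)}+Cr^3\quad\text{on }K_j .
\]
We have $w=-\eta_jd_j$ on $K_j$ for $j<m$. On $K_m$ we have $w=\eta_m(t_m-u-d_m)$, where $t_m-u=O(r^2)$. It follows first that $\|w\|_\infty=O(r^2)$, and then that $\|w\|_{C(K)}=o(r^2)$. Consequently $\|w\|_{L^p}=o(r^2)$.

In $\Omega_j$ we have
\[
|d_j|\le H_{\Omega_j}|w|+c_DL\|w\|_{L^p}+Cr^3,\qquad|\Delta d_j|\le L|d_j|+L|w|+r^3 .
\]
For $j=m$ the harmonic term is absent, and $d_m$ vanishes on $\partial\Omega_m$. The global $W^{2,p}$ estimate for $j=m$ and the interior one for $j<m$ yield
\begin{equation}\label{eq:d}
\|d_m\|_{C^1(\bar\Omega_m)}=o(r^2),\qquad\max_{K_j}\big(|d_j|+|\nabla d_j|\big)=O(r^2)\quad(j<m).
\end{equation}

(iv) \emph{The new source.} Since $z_j\in C^1(\Omega_j)$, we have $w=Tw\in C^1_c(\R^n)$. By \eqref{eq:z}, $\Delta z_j$ is then locally Lipschitz, so $z_j$ and $w$ are of class $C^2$. Set
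\[
\tilde f:=f+e-\Delta w .
\]
Equation \eqref{eq:z} says that $y_j[\tilde f]=z_j+w$, and this function equals $t_j$ where $\eta_j=1$. Expanding $\Delta w$, we find
\begin{equation}\label{eq:ftilde}
\tilde f=\Big(1-\sum_{j\le m}\eta_j\Big)(f+e)+\sum_{j\le m}\eta_j\,\beta(z_j+w)+\sum_{j\le m}\big[2\nabla\eta_j\cdot\nabla z_j+(z_j-t_j)\Delta\eta_j\big].
\end{equation}
In particular, $\tilde f$ is Lipschitz.

For $j<m$, we have $f=\beta(t_j)$ and $z_j=t_j+d_j$ on $V_j$. So \eqref{eq:d} shows that $\tilde f-f=o(1)$ uniformly outside $K_m$. On $K_m$, the first two terms of \eqref{eq:ftilde} add up to $(1-\eta_m)f(0)+\eta_m\beta(u(0))+o(1)$. To estimate the bracket there, write
\[
z_m-t_m=(u-u(0))+(d_m+u(0)-t_m).
\]
By \eqref{eq:maxpt} and \eqref{eq:log}, the first summand contributes at most $2C_u\theta$. The second is $o(r^2)$ in $C^1$, so it contributes $o(1)$. By the choice of $\theta$, we get $\tilde f\in\mathcal A$ for small $r$. Since $\mu(K_m)\to0$, (a) follows.

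(v) \emph{Proof of (c).} Outside $K\cup K_m$ we have $\tilde f=f+e$. Fix $r$ so small that, in addition, $\mu(K_m)<\eps/2$ and $1/r\ge2(\operatorname{Lip}f+m)$. Each line parallel to the $x_1$-axis splits into segments of length $r^4/2$ on which $e$ has slope $\pm1/r$. On such a segment, $f+e-\phi$ is monotone with slope at least $1/(2r)$ in modulus. So $|f+e-\phi|\le\delta$ holds on a part of length at most $4r\delta$. By Fubini's theorem,
\[
\mu\{x\in D:|f+e-\phi|\le\delta\}\le Cr^{-3}\delta,
\]
with $C$ independent of $\phi$. This is less than $\eps/2$ for small $\delta$.
\end{proof}

Iterating the lemma leads to the second main result.

\begin{theorem}\label{thm:prescribe}
Let $\beta$ be as in Assumption~\ref{ass}, and suppose that $\cN\cap(0,\infty)$ is dense in $(0,\infty)$. For a family $\cE\subset\cO$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cE$ is countable;
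\item[(ii)] $\cE=\cE(\beta,f)$ for some measurable $f$ with $0\le f\le2$;
\item[(iii)] $\cE=\cE(\beta,f)$ for some nonnegative $f\in L^p(D)$.
\end{enumerate}
The source in (ii) can be chosen so that $\lambda\mapsto\cS(g+\lambda h)\in L^1(D)$ is not differentiable at $0$ whenever $\Omega_g\in\cE$ and $h\not\equiv0$ on $\partial\Omega_g$. If the points at which $\beta$ has neither one-sided derivative are dense in $(0,\infty)$, it can be chosen so that \eqref{eq:limit} does not exist in $L^1(D)$ for any such $g$ and $h$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:count}. Assume (i).

If $\cE=\emptyset$, take $f=1$. If some $\Omega$ charged $\cN$, then by \eqref{eq:flat} its state would agree with the positive constant solution $\beta^{-1}(1)$ on a set of positive measure. By Proposition~\ref{prop:ucp} it would do so in all of $\Omega$, which contradicts the boundary condition.

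Now let $\cE=\{\Omega_1,\Omega_2,\dots\}$, with repetitions if $\cE$ is finite. Take $\mathcal M=\cN\cap(0,\infty)$. For the last assertion, take instead the set of positive points at which $\beta$ has neither one-sided derivative. Starting from $f_0=1$, we apply Lemma~\ref{lem:step} for $m=1,2,\dots$ with tolerances $\eps_m$. This gives $f_m$, $t_m$, $\delta_m$ and sets $V_j^m$, $j\le m$. We choose
\[
\eps_1=\kappa/2,\qquad\eps_{m+1}=\tfrac14\min\{\eps_m,\ \mu(V_m^m),\ 2^{-m}\delta_m\}.
\]
Then $\sum_{j\le m}\mu(V^m_j)<\sum_{j}\eps_j<\kappa$, so the induction continues. The $f_m$ converge in $L^p(D)$ to some $f$ with $0\le f\le2$, and $\|f-f_m\|_{L^p}\le2^{-m}\delta_m$.

The sets $A_j:=\bigcap_{m\ge j}V_j^m$ satisfy $\mu(A_j)\ge\mu(V_j^j)-2\eps_{j+1}>0$. By \eqref{eq:stab}, $y_j[f]=t_j$ on $A_j$. In view of \eqref{eq:hopf}, Proposition~\ref{prop:converse} shows that every $\Omega_j$ is exceptional in the strong sense stated.

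It remains to show that no other shape charges $\cN$. Let $\phi:\R^n\to\R$ be Lipschitz and $m\ge\operatorname{Lip}\phi$. Within $D$, the set $\{f=\phi\}\setminus\bigcup_jA_j$ is contained in
\[
\{|f-f_m|>\delta_m\}\ \cup\ \Big(\{|f_m-\phi|\le\delta_m\}\setminus\bigcup_{j<m}V_j^{m-1}\Big)\ \cup\ \bigcup_{j<m}\big(V_j^{m-1}\setminus A_j\big).
\]
By Chebyshev's inequality and by (c) and (b), these three sets have measure at most $2^{-mp}$, $\eps_m$ and $2\eps_m$. Letting $m\to\infty$, we obtain
\begin{equation}\label{eq:rough}
\mu\Big(\{f=\phi\}\setminus\bigcup_jA_j\Big)=0\quad\text{for every Lipschitz }\phi .
\end{equation}

Suppose that $\Omega$ charges $\cN$, and let $Z:=\{x\in\Omega:y_\Omega(x)\in\cN\}$. The function $\phi:=\beta(y_\Omega)$, extended by zero, is Lipschitz, and $f=\phi$ a.e.\ on $Z$ by \eqref{eq:flat}. So \eqref{eq:rough} gives $\mu(Z\cap A_j)>0$ for some $j$. Almost everywhere on $Z\cap A_j$ we have $\beta(y_\Omega)=f=\beta(t_j)$, and hence $y_\Omega=t_j=y_j[f]$. By Proposition~\ref{prop:ucp}, the two states agree on a component $V$ of $\Omega\cap\Omega_j$.

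A point of $\partial V$ lies on $\partial\Omega$ or on $\partial\Omega_j$, so both states vanish there. By \eqref{eq:hopf}, both are positive in their own domains. Thus $\partial V$ meets neither $\Omega$ nor $\Omega_j$. As these sets are connected, $\Omega=V=\Omega_j$. Proposition~\ref{prop:frechet} now gives $\cE(\beta,f)=\cE$.
\end{proof}

\begin{remark}
Let $(\tau_k)$ enumerate the positive rationals. The convex function $\beta(t)=\sum_k2^{-k}\max(0,t-\tau_k)$ satisfies the hypotheses of Theorem~\ref{thm:prescribe} and those of \cite{betz}. Since $\cF$ is separable, the directional derivative of \cite{betz} can therefore be nonlinear on a dense set of shape functions. For the last assertion of the theorem one may take $\beta(t)=\int_0^t\mathbf 1_P$, where both $P$ and $\R\setminus P$ meet every interval in positive measure. By Baire's theorem, this function has neither one-sided derivative on a dense set.
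\end{remark}

\section{Radial examples}\label{sec:radial}

In this section $D=B_5$, and radial functions are also regarded as functions of $r\in[0,5]$. Let $\beta$ be globally Lipschitz and let $f$ be continuous and radial. For radial $u$, the equation $-\Delta u+\beta(u)=f$ is equivalent to the Volterra equation
\begin{equation}\label{eq:volt}
u'(r)=\int_0^r(\xi/r)^{n-1}\big(\beta(u(\xi))-f(\xi)\big)\,d\xi .
\end{equation}
So each \emph{centre value} $u(0)$ determines exactly one radial solution on $\bar D$. It depends continuously in $C^1$ on $u(0)$ and $f$. A \emph{plateau} for $(\beta,f)$ is a triple $(u,t,A)$, where $u$ is such a solution and $u=t$ on the annulus $A=\{r_1<|x|<r_2\}$, $0<r_1<r_2\le3/4$.

Finitely many plateaus can be moved independently by a small change of the source.

\begin{lemma}\label{lem:move}
Let $(u_i,t_i,A_i)$, $i\le k$, be plateaus for $(\beta,f)$ with disjoint annuli. The $u_i$ and the $t_i$ need not be distinct. Fix smaller annuli $\tilde A_i\subset\subset A_i$. Given a globally Lipschitz $\tilde\beta$ and numbers $\tilde s_i,\tilde t_i$, put
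\[
\Theta:=\sum_i\Big(|\tilde s_i-u_i(0)|+|\tilde t_i-t_i|+\int_0^5|\tilde\beta(u_i)-\beta(u_i)|\,dr\Big).
\]
Then there are a continuous radial $\tilde f$ and plateaus $(\tilde u_i,\tilde t_i,\tilde A_i)$ for $(\tilde\beta,\tilde f)$ with $\tilde u_i(0)=\tilde s_i$, such that:
\begin{enumerate}
\item[(a)] $\|\tilde u_i-u_i\|_{C^1}\le C\Theta$;
\item[(b)] if $\tilde\beta=\beta$, then $\|\tilde f-f\|_\infty\le C\Theta$;
\item[(c)] if $\beta(t_i)=t_i$ and $\tilde\beta(\tilde u_i)=\tilde u_i$ on $A_i$ for all $i$, then $\tilde f-f$ is smooth and $\|\tilde f-f\|_{C^l}\le C_l\Theta$ for all $l$.
\end{enumerate}
The constants depend only on $n$, the annuli and a bound for $\operatorname{Lip}\tilde\beta$.
\end{lemma}

\begin{proof}
Take radial $\eta_i\in C_c^\infty(A_i)$ with $\eta_i=1$ on $\tilde A_i$. The radial system
\[
-\Delta z_i+\tilde\beta(z_i+w)=f,\qquad z_i(0)=\tilde s_i,\qquad w:=\sum_j\eta_j(\tilde t_j-z_j)
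\]
is a Volterra system with Lipschitz right-hand side, so it has a unique solution. Then $\tilde f:=f-\Delta w$ and $\tilde u_i:=z_i+w$ give the required plateaus. The differences $d_i:=z_i-u_i$ satisfy
\[
\Delta d_i=\tilde\beta(u_i+d_i+w)-\beta(u_i),\qquad w=\sum_j\eta_j(\tilde t_j-t_j-d_j),\qquad|d_i'(r)|\le\int_0^r|\Delta d_i|\,d\xi .
\]
Gronwall's lemma gives $\|d_i\|_{C^1}+\|w\|_{C^1}\le C\Theta$, which is (a). If $\tilde\beta=\beta$, then also $\|\Delta d_i\|_\infty\le C\Theta$, and (b) follows. In case (c) we have $\Delta d_i=(1-\eta_i)d_i+\eta_i(\tilde t_i-t_i)$ in $A_i$. Interior estimates for this linear equation bound every derivative of $w$ by a multiple of $\Theta$.
\end{proof}

\subsection{A single kink}

\begin{proposition}\label{prop:kink}
Let $\beta$ be as in Assumption~\ref{ass} and let $t\in\cN$. There is a continuous $f$ for which infinitely many balls are exceptional and have states with nowhere vanishing normal derivative. If $\beta(t)>0$, then $f$ can be chosen positive.
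\end{proposition}

\begin{proof}
Take a smooth radial $u$ on $\bar B_1$ with $u=t$ on $B_{3/4}$, $u(1)=0$ and $u'(1)\ne0$. Define $f_1:=-\Delta u+\beta(u)$ on $\bar B_1$ and continue it by its boundary value. If $\beta(t)>0$, take $u$ concave in $r$ with $u'<0$ on $(3/4,1]$. Then $f_1>0$. Change $\beta$ outside a neighbourhood of the range of $u$ to make it globally Lipschitz, and continue $u$ as a radial solution.

Suppose that $(\beta,f_m)$ has $m$ plateaus at level $t$, with disjoint annuli and centre values $s_1<\dots<s_m$. For $m=1$ this holds with $s_1=u(0)$. Split a thin annulus off $A_m$ and regard it as plateau number $m+1$. Apply Lemma~\ref{lem:move}, changing only its centre value to some $s_{m+1}>s_m$. We can arrange that each of the first $m$ annuli loses at most the fraction $4^{-m}$ of its measure, and that $\|f_{m+1}-f_m\|_\infty+s_{m+1}-s_m\le2^{-m}\eps$.

For $f:=\lim f_m$, the radial solution $u_i$ with centre value $s_i$ equals $t$ on a subset of $B_{3/4}$ of positive measure. If $\eps$ is small, then $f$ is close to $f_1$ and all $u_i$ are close to $u$ in $C^1$. So $u_i$ has a simple zero $R_i$ near $1$, and it is the state on $B_{R_i}$ for the original $\beta$. The $R_i$ are distinct because the $s_i$ are. Proposition~\ref{prop:converse} completes the proof.
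\end{proof}

\subsection{Sharpness of the Lipschitz condition}

For $0<R<2$, put
\[
g_R(x):=|x|^2-R^2,\qquad h_R(x):=|x|^2-Rx_1-2R^2 .
\]
Both functions belong to $\cF$, and both vanish at $(-R,0,\dots,0)$. For $n=2$, the pair $(g_R,h_R)$ thus satisfies the hypotheses of \cite[Thms.~3.18 and 3.20]{betz}.

\begin{theorem}\label{thm:modulus}
Let $\varrho:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varrho(s)/s\to\infty$ as $s\to0$. There are a strictly increasing, everywhere differentiable $\beta$ with $\beta(0)=0$ and
\[
|\beta(s)-\beta(t)|\le|s-t|+\varrho(|s-t|)\qquad(s\ne t),
\]
a positive radial $f\in C^\infty(\bar D)$, and a Cantor set $\mathcal K\subset(3/4,2)$ with the following property. For $R\in\mathcal K$, $g=g_R$ and each $h\in\{h_R,-1\}$, the limit \eqref{eq:limit} does not exist, even in the sense of distributions on $B_R$.
\end{theorem}

\begin{proof}
We construct smooth pairs $(\beta_m,f_m)$ with $f_m$ radial and $\beta_m'\ge1/2$, such that $\beta_m(t)=t$ outside a fixed compact interval $T_0\subset(0,\infty)$. Each modification below can be made arbitrarily small in the uniform norm. By \eqref{eq:stab}, we can and do take the modifications so small that the inequalities \eqref{eq:init} and \eqref{eq:osc}, once established, hold for all later pairs and for the limit.

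(i) \emph{The initial pair.} Let $\beta_0(t)=t$. Take a radial $\chi\in C_c^\infty(B_{1/4})$ with $\chi(0)=1$, and a small $\eps_0>0$. Let $u$ be smooth and radial, equal to $1+2\eps_0\chi$ on $B_{3/4}$, and concave and decreasing on $[3/4,1]$ with $u(1)=0$. Then $f_0:=-\Delta u+u$ is positive on $\bar B_1$. We extend it to a smooth positive radial function on $\bar D$. Put $T_0:=[1-\eps_0,1+\eps_0]$. There are $C_0,\rho>0$ and a compact interval $I_0\subset(3/4,2)$, with $1$ in its interior, such that the pair $(\beta_0,f_0)$ satisfies
\begin{equation}\label{eq:init}
0<f<C_0\ \text{ on }\bar D,\qquad y_{B_R}>1+\eps_0\ \text{ on }\bar B_\rho\ \text{ for all }R\in I_0 .
\end{equation}

(ii) \emph{Two difference quotients.} Put $\sigma(R):=y_{B_R}(0)$. For $R\in I_0$ and $0<\lambda<1$, define
\[
P(R,\lambda):=\frac{\sigma(R+\lambda R)-\sigma(R)}{\lambda},\qquad Q(R,\lambda):=\frac{\cS(g_R+\lambda h_R)(0)-\sigma(R)}{\lambda}.
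\]
Since $B_R\subset\Omega_{g_R+\lambda h_R}\subset B_{R+\lambda R}$, we have $0\le Q\le P$. For our smooth pairs, $\sigma$ is continuous and strictly increasing, and $P$ and $Q$ are continuous in $R$. We call $R$ the \emph{radius} of the radial solution $u$ with $u(0)=\sigma(R)$, so that $u=y_{B_R}$ on $B_R$. By \eqref{eq:stab}, the radius depends continuously on the centre value and on the pair.

By Proposition~\ref{prop:frechet}, $Q(R,\lambda)$ has a limit as $\lambda\searrow0$. Taking spherical means in \eqref{eq:lin}, we find that it equals
\begin{equation}\label{eq:Q0}
Q(R,0)=\frac{R\,|u'(R)|}{2\,\varphi(R)},\qquad\text{where $\varphi$ is radial},\quad\Delta\varphi=\beta'(u)\varphi,\quad\varphi(0)=1 .
\end{equation}
Let $c:=\frac12Q(1,0)>0$, computed for the initial pair, and fix $\Lambda>\max\{1,4C_0/c\}$.

At stage $m$ we have a pair $(\beta_m,f_m)$ together with the following objects:
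\begin{itemize}
\item a compact set $T_m\subset T_0$ on which $\beta_m(t)=t$;
\item $2^m$ disjoint compact subintervals of $I_0$;
\item $2^m$ plateaus with disjoint annuli and with levels in the interior of $T_m$, such that the interior of each interval contains the radius $R$ of one of them, and $Q(R,0)>c$.
\end{itemize}
Step (i) provides stage $0$, with the plateau $(u,1,\{1/4<|x|<3/4\})$. We pass to stage $m+1$ in two steps.

(iii) \emph{Splitting.} Cut each annulus into four, which gives four plateaus with the same solution. Apply Lemma~\ref{lem:move} with $\tilde\beta=\beta_m$. In each group of four, raise the centre values of two plateaus by the same small amount. Also move the levels slightly, so that all $2^{m+2}$ levels become distinct. By parts (a) and (c) of the lemma, the change of the source is arbitrarily small in $C^m$.

Each interval now contains two radii in its interior, and by \eqref{eq:Q0} they still satisfy $Q(R,0)>c$. Each of these radii has two plateaus. We call one of them \emph{active} and the other \emph{spare}. Choose a compact neighbourhood $T_{m+1}\subset T_m$ of the spare levels that contains no active level.

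(iv) \emph{Steepening.} Denote the present plateaus by $(u_i,t_i,A_i)$, and fix smaller annuli $\tilde A_i$. Choose $M$ so large that every $\tilde A_i=\{r_1<|x|<r_2\}$ satisfies
\begin{equation}\label{eq:M}
\tfrac12M(r_1/r_2)^{n-1}(r_2-r_1)^2>\Lambda .
\end{equation}
Take $b\in C_c^\infty((1/2,\infty))$ with $b\ge0$, $b'\ge-1/2$, and $b\ge M$ on $[1,\Lambda]$. For small $\delta>0$, put
\[
\tilde\beta:=\beta_m+\gamma_m,\qquad\gamma_m(t):=\delta\sum_{j\text{ active}}b\Big(\frac{t-t_j}{\delta}\Big).
\]
The summands have disjoint supports in $T_m$, whose distance from $T_{m+1}$ is bounded below independently of $\delta$. Hence $\tilde\beta'\ge1/2$, and $|\gamma_m(s)-\gamma_m(t)|\le C\min\{|s-t|,\delta\}$ with $C$ independent of $\delta$. Moreover,
\[
\sup_{s>0}\frac{\min\{s,\delta\}}{\varrho(s)}\le\sup_{0<s\le\delta}\frac{s}{\varrho(s)}\to0\qquad(\delta\to0).
\]
For small $\delta$ we therefore have
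\begin{equation}\label{eq:gamma}
|\gamma_m(s)-\gamma_m(t)|\le2^{-m-1}\varrho(|s-t|),\qquad|\gamma_m(t)|\le\dist(t,T_{m+1})^2 .
\end{equation}

Apply Lemma~\ref{lem:move} with this $\tilde\beta$, keeping all centre values and levels. For each $r$, the number $u_i(r)$ lies outside the support of $\gamma_m$ once $\delta$ is small. Dominated convergence gives $\Theta=o(\delta)$, and so $\|\tilde u_i-u_i\|_{C^1}=o(\delta)$. The support of $\gamma_m$ lies in the union of the intervals $[t_j+\delta/2,\,t_j+C\delta]$, $j$ active. Hence $\tilde u_i(r)$ also lies outside it for small $\delta$. This holds for each fixed $r$, and uniformly on $A_i$. So part (c) of the lemma applies, and the change of the source tends to zero in $C^m$. Furthermore, $\tilde\beta'(\tilde u_i)\to\beta_m'(u_i)$ pointwise and boundedly. By \eqref{eq:Q0}, the inequalities $Q(R,0)>c$ persist at the new radii for small $\delta$.

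We next show that $P$ is small at a suitable scale. Let $i$ be active and let $R$ be the radius of $\tilde u_i$. Let $\hat u$ be the radial solution for the new pair with centre value $\tilde u_i(0)+\delta$, and let $\hat R>R$ be its radius. The function $v:=(\hat u-\tilde u_i)/\delta$ satisfies
\[
v(0)=1,\qquad\Delta v=\big(\tilde\beta(\tilde u_i+\delta v)-\tilde\beta(\tilde u_i)\big)/\delta .
\]
The right-hand side is nonnegative as long as $v\ge0$, so $v$ is nondecreasing in $r$. On $\tilde A_i=\{r_1<|x|<r_2\}$ we have $\tilde u_i=t_i$, and thus $\Delta v\ge b(v)$. If $v(r_2)\le\Lambda$, then $\Delta v\ge M$ on $\tilde A_i$, and two integrations together with \eqref{eq:M} give $v(r_2)>\Lambda$. Hence $v(r_2)>\Lambda$ in any case, and $\hat u(R)=\delta v(R)>\Lambda\delta$.

On $[0,\hat R]\subset[0,2]$ we have $\hat u\ge0$, so \eqref{eq:volt} gives $\hat u'\ge-C_0$. It follows that $\hat R-R>\Lambda\delta/C_0$. The number $\lambda':=(\hat R-R)/R$ tends to zero with $\delta$, and
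\[
P(R,\lambda')=\delta/\lambda'<2C_0/\Lambda<c/2 .
\]

Now fix $\delta$ so small that all $\lambda'$ are below $2^{-m}$, and call the resulting pair $(\beta_{m+1},f_{m+1})$. We may assume $\|f_{m+1}-f_m\|_{C^m}+\|\gamma_m\|_\infty\le2^{-m}$. For each of the $2^{m+1}$ radii $R$, choose $\lambda''<2^{-m}$ with $Q(R,\lambda'')>c$. Around each radius choose a compact interval of length less than $2^{-m}$ on which
\begin{equation}\label{eq:osc}
P(\cdot,\lambda')<c/2,\qquad Q(\cdot,\lambda'')>c .
\end{equation}
We take these intervals disjoint and inside those of stage $m$. Keeping only the spare plateaus, we have reached stage $m+1$.

(v) \emph{The limit.} The $f_m$ converge in $C^\infty(\bar D)$ to a positive $f$, and the $\beta_m$ converge uniformly to $\beta(t)=t+\sum_m\gamma_m(t)$. The function $\beta(t)-t/2$ is nondecreasing, and \eqref{eq:gamma} gives the modulus of continuity. Let $T:=\bigcap_mT_m$. Since $\gamma_m$ is supported in $T_m\setminus T_{m+1}$, the sum is locally finite outside $T$, and $|\beta(t)-t|\le\dist(t,T)^2$ by \eqref{eq:gamma}. So $\beta$ is smooth outside $T$ and has derivative $1$ at each point of $T$.

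The nested intervals define a Cantor set $\mathcal K$. For $R\in\mathcal K$ and $\lambda\searrow0$, \eqref{eq:osc} and $Q\le P$ give
\[
\liminf Q\le\liminf P\le c/2<c\le\limsup Q\le\limsup P .
\]
Thus the quotient in \eqref{eq:limit} does not converge at $x=0$ for $h=h_R$. The same holds for $h=-1$, because $\Omega_{g_R-\lambda}=B_{\sqrt{R^2+\lambda}}$.

In both cases the perturbed domain contains $B_R$. By \eqref{eq:init}, both states exceed $1+\eps_0$ on $B_\rho$, so the quotient $q_\lambda$ solves $\Delta q_\lambda=q_\lambda$ there. Its spherical means equal $q_\lambda(0)$ times a fixed positive function. Hence $q_\lambda(0)=\int q_\lambda\zeta\,dx$ for a fixed radial $\zeta\in C_c^\infty(B_\rho)$, and $q_\lambda$ does not converge in distributions.
\end{proof}

\section{Necessary optimality conditions for locally optimal shapes}\label{sec:opt}

Let $J\in C^1(\R)$ and $\psi\in C(\bar D)$, and let $E\subset\subset D$ be an observation set. Consider
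\[
\mathcal J(\Omega,y_\Omega):=\int_\Omega\big(J(y_\Omega)+\psi\big)\,dx,\qquad\Omega\in\cO,\quad E\subset\subset\Omega .
\]
As in \cite{betz}, a shape is \emph{locally optimal} if it is optimal among the admissible shapes whose boundaries are sufficiently close to its own in the Hausdorff distance. The conditions in \cite{betz} are primal inequalities, and the optimality system for a related problem in \cite{betz2} contains a multiplier from the Clarke subdifferential of $\beta$. For positive sources, the classical system holds outside a countable family that does not depend on the objective.

\begin{proposition}
Let $\Omega$ be a locally optimal shape that does not charge $\cN$, and let $y=y_\Omega$. Then the solution $\pi\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$ of $-\Delta\pi+\beta'(y)\pi=J'(y)$ satisfies
\[
\partial_\nu y\,\partial_\nu\pi+J(0)+\psi=0\quad\text{on }\partial\Omega .
\]
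If $f>0$ a.e., the shapes that charge $\cN$ form a countable family, which is independent of $J$, $\psi$ and $E$.
\end{proposition}

\begin{proof}
Let $\Omega=\Omega_g$ and $h\in C^2(\bar D)$. By Lemma~\ref{lem:geo}, the function
\[
j(\lambda):=\int_D\big(J(\cS(g+\lambda h))-J(0)\big)\,dx+\int_{\Omega_{g+\lambda h}}\big(J(0)+\psi\big)\,dx
\]
has a local minimum at $\lambda=0$. We differentiate the first integral by Propositions~\ref{prop:quot} and \ref{prop:frechet}, and the second by \eqref{eq:taylor}. With $q$ from \eqref{eq:lin}, this gives
\[
0=j'(0)=\int_\Omega J'(y)q\,dx-\int_{\partial\Omega}\big(J(0)+\psi\big)\frac{h}{|\nabla g|}\,dS .
\]
By Green's formula, which extends to continuous boundary data by approximation, the first term equals $-\int_{\partial\Omega}q\,\partial_\nu\pi\,dS$. We insert the boundary values of $q$ and use that $h$ is arbitrary. The last assertion follows from \eqref{eq:hopf} and Theorem~\ref{thm:count}(i).
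\end{proof}

\end{document}
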